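# How far can the bandwidth be tuned? Unbiased risk estimation in empirical Bayes multi-response regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes integration of regressions from several sources leads to the estimation of a precision matrix under the relative savings loss. Chakraborty and Xue (2026) use the smoothed Stein shrinker for this purpose and choose its bandwidth $h$ by minimizing an unbiased estimate of risk. We determine when this choice works, for $n$ Gaussian observations in dimension $p<n$. If $2\le p\le n-2$ and the search is unrestricted, the tuned estimator has infinite risk at every covariance matrix, although each fixed positive bandwidth has finite risk. Suppose next that $p/n\to c\in(0,1)$ and that the population spectrum converges within a compact subset of $(0,\infty)$. Then the unrestricted search breaks down with probability $(4/5+o(1))/\log n$, whatever the spectrum and the value of $c$. For a search over $h\ge h_n$ with $h_n\to0$, we obtain the limiting risk as an explicit function of $\lim pn^2h_n^2\log n$. It equals the oracle risk exactly when this limit is at least an explicit constant.

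## 1 Introduction

In multi-tissue expression studies, the same $p$ predictors are regressed on in each of $n$ sources, and one would like the sources to borrow strength from each other. Efron and Morris (1972, 1976) showed that, under a Gaussian prior, linear shrinkage of the least squares estimates amounts to estimating a precision matrix under the relative savings loss. Chakraborty and Xue (2026) identified the asymptotically optimal rotation invariant rule for this loss. It is estimated by the smoothed Stein shrinker of Ledoit and Wolf (2022), which is consistent for deterministic bandwidths of order $n^{-\alpha}$, $0<\alpha<2/5$. Chakraborty and Xue then proposed to select the bandwidth by minimizing Stein's unbiased risk estimate (SURE). They support this choice by simulation, without a risk bound or a restriction on the search range.

Much of the theory of SURE (Stein, 1981) suggests that no restriction is needed. For ordered linear smoothers, the tuned estimator obeys an oracle inequality however large the family is (Kneip, 1994). Tibshirani and Rosset (2019) study the optimism caused by tuning, and Bellec and Zhang (2021) give variance bounds that control selection among Lipschitz estimators. SURE is also a standard tool for tuning singular value shrinkers (Candès et al., 2013), although its unbiasedness does not survive selection (Yang et al., 2026). On the negative side, cross-validation has spurious local minima at small bandwidths (Hall and Marron, 1991), and risk estimates can select far too little regularization in ill-posed problems (Lucka et al., 2018). We know of no earlier result on the risk of the SURE-tuned smoothed Stein shrinker.

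In this article we find exactly how far the search can be extended. The obstruction is a single pair of nearly equal sample eigenvalues, which digs a deep well in the risk estimate at a bandwidth comparable to their gap. For Gaussian data and $2\le p\le n-2$, such wells make the risk of the unrestricted rule infinite.

When $p/n\to c\in(0,1)$ and the population spectrum is bounded, bounded away from zero and convergent, we prove an oracle inequality and compute the limiting risk. The smallest safe lower end of the search range is asymptotically
$$h_n^*=\frac{8}{\sqrt{A\,\lambda_-\,p\,n^2\log n}} .$$
Here $\lambda_-$ is the left edge of the limiting sample spectrum, and $A$ is the asymptotic gain of optimal shrinkage over the unbiased Efron–Morris estimator. Thus the search may run far below $n^{-2/5}$, but not below $h_n^*$.

The proof needs the intensity of very small eigenvalue gaps. Extreme gaps are well understood for the Gaussian orthogonal ensemble and for Wigner matrices (Feng et al., 2019; Bourgade, 2022). We derive the intensity for a general covariance matrix from Stein's identity, with no regularity condition at the spectral edges.

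Section 2 describes the estimator, and Section 3 states the results on its risk. Section 4 returns to the coefficient matrix. Proofs are in the Supplementary Material.

## 2 Linear shrinkage with a tuned bandwidth

Let the rows of the $n\times p$ matrix $\widehat B$ be independent least squares estimates $\widehat\beta^{(t)}\sim \mathrm N(\beta^{(t)},Q)$, with $Q$ known and positive definite. Under the prior $\beta^{(t)}\sim\mathrm N(0,Q^{1/2}\Omega Q^{1/2})$, the rows of $Z=\widehat BQ^{-1/2}$ are independent $\mathrm N(0,\Sigma)$ with $\Sigma=\mathrm I+\Omega$. The posterior mean of the coefficient matrix $B$ is $Z(\mathrm I-\Sigma^{-1})Q^{1/2}$.

Write $S=n^{-1}Z^{\mathrm T}Z=\sum_j\lambda_ju_ju_j^{\mathrm T}$. Put $r_{jk}=1-\lambda_k/\lambda_j$ and $f_h(r)=r/(r^2+h^2)$. After simplification, the smoothed Stein estimator of $\Sigma^{-1}$ is
$$D_h=\sum_{j=1}^p\frac{\psi_j(h)}{\lambda_j}u_ju_j^{\mathrm T},\qquad \psi_j(h)=1-\frac pn+\frac2n\sum_{k\ne j}f_h(r_{jk}).\tag{1}$$
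We allow $h\in[0,\infty]$, with $f_\infty=0$. The loss and risk are
$$\mathbf L(h)=p^{-1}\operatorname{tr}\{(\Sigma^{-1}-D_h)^2S\},\qquad \mathbf R(h)=\mathbb E\,\mathbf L(h).$$

Up to a factor $p$ and a term free of $h$, the criterion in Section 3.1 of Chakraborty and Xue (2026) is
$$\widehat R(h)=\frac1p\sum_j\Big\{\frac{\psi_j^2-2\psi_j\sigma_j}{\lambda_j}-\frac4n\frac{\partial\psi_j}{\partial\lambda_j}\Big\},\qquad \sigma_j=\psi_j(0)-\frac1n .\tag{2}$$
Given a floor $h_n\ge0$, let $\hat h$ be a measurable minimizer of $\widehat R$ over $[h_n,\infty]$, and write $\mathbf R(\hat h)=\mathbb E\,\mathbf L(\hat h)$. The original proposal is the case $h_n=0$.

**Remark 1.** The derivative displayed in the supplement of that paper contains a summand with $k=j$, although the corresponding summand of $\psi_j$ vanishes identically. Keeping it adds $-8(pn^2h^2)^{-1}\operatorname{tr}S^{-1}$ to (2), which makes the criterion unbounded below as $h\downarrow0$. We use the exact derivative, as unbiasedness requires. Our negative results therefore do not come from that summand.

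Abbreviate $f_{jk}=f_h(r_{jk})$ and $f'_{jk}=f'_h(r_{jk})$. Since $\lambda_j\,\partial r_{jk}/\partial\lambda_j=1-r_{jk}$, expanding (2) gives, again up to a term free of $h$,
$$\widehat R(h)=\frac4{pn^2}\sum_{j\ne k}\frac1{\lambda_j}\Big\{P(r_{jk},h)+f_{jk}+2r_{jk}f'_{jk}+f_{jk}\sum_{l\ne j,k}\Big(f_{jl}-\frac2{r_{jl}}\Big)\Big\},\tag{3}$$
where
$$P(r,h)=\frac{r^2-4h^2}{(r^2+h^2)^2}.$$
The function $P(r,\cdot)$ is the well mentioned above. It decreases to its minimum $-4/(5r^2)$ at $h^2=3r^2/2$ and then increases to zero.

## 3 Risk of the tuned estimator

Throughout this section the rows of $Z$ are independent $\mathrm N(0,\Sigma)$, with $\Sigma$ positive definite.

### 3.1 Fixed dimensions

**Theorem 1.** *Let $2\le p\le n-2$ and $h_n=0$. For every $\Sigma$, we have $\mathbf R(h)<\infty$ for each $h>0$, and $\hat h>0$ almost surely. Nevertheless $\liminf_{x\to\infty}x\,\mathbb P\{\mathbf L(\hat h)>x\}>0$. In particular, $\mathbf R(\hat h)=\infty$.*

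### 3.2 Proportional dimensions

We make the following assumptions.

**Assumption 1 (Dimension).** $p/n\to c\in(0,1)$.

**Assumption 2 (Population).** The eigenvalues of $\Sigma$ lie in a fixed interval $[a,b]\subset(0,\infty)$, and their empirical distribution converges weakly to $H$.

The first result shows that a floor restores a guarantee.

**Theorem 2.** *Under Assumptions 1 and 2 there is a constant $C$ such that, for all large $n$ and all $h_n\in[n^{-2},1]$,*
$$\mathbf R(\hat h)\le\inf_{h\ge h_n}\mathbf R(h)+\frac{C}{n^{3/2}h_n}+\frac{C}{n\,h_n^{1/2}} .$$

To locate the exact boundary we need some notation. The empirical distribution of the $\lambda_j$ converges almost surely to a law $F$ supported in $[a(1-\sqrt c)^2,b(1+\sqrt c)^2]$ (Silverstein, 1995). Its Stieltjes transform $m_F(z)=\int(x-z)^{-1}dF(x)$ extends continuously to the closed upper half-plane, so $F$ has a continuous density $\rho$ (Silverstein and Choi, 1995). Define
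$$A=\frac{4\pi^2c^2}{3}\int x\rho(x)^3dx,\qquad d\mu(x)=\frac{4\pi^2c^2}{3A}x\rho(x)^3dx,\qquad R^*=c\int\frac{dH(t)}t-A .$$

By Lemma S.4, $R^*$ is the limit of $\inf_h\mathbf R(h)$. It is also the optimal limiting loss found by Chakraborty and Xue. The unbiased estimator $(n-p-1)(nS)^{-1}$ has limiting risk $R^*+A$. A similar cubic formula is known in additive matrix denoising (Maillard et al., 2022).

Finally, define two universal functions on $[0,\infty]$:
$$W(z)=\begin{cases}4/5,&z\le6/5,\\ \tfrac12(\sqrt{1+20z}-1)-z,&6/5\le z\le4,\\0,&z\ge4,\end{cases}$$
$$G(z)=\int_0^{W(z)}\Big[1+\frac{w}{\{w+\max(z,3w/2)\}^2}\Big]dw .$$
Both are positive exactly when $z<4$. Also $G(0)=\infty$, and $G(z)=\frac4{25}\log(1/z)+O(1)$ as $z\downarrow0$.

We call $\mathcal F_n=\{\hat h<n^{-3/2}\log n\}$ the breakdown event.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $h_n\to0$, and $pn^2h_n^2\log n\to\tau\in[0,\infty]$. The choice $h_n=0$ is allowed.*

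*(a) The risk satisfies*
$$\mathbf R(\hat h)\to R^*+\frac A2\int G\Big(\frac{A\tau x}{16}\Big)d\mu(x).$$

*(b) We have $\mathbb E[\mathbf L(\hat h);\mathcal F_n^c]\to R^*$ and*
$$(\log n)\,\mathbb P(\mathcal F_n)\to\int W\Big(\frac{A\tau x}{16}\Big)d\mu(x).$$

*(c) If $\tau=0$, then $\mathbb P(\mathcal F_n)\sim4/(5\log n)$. Conditionally on $\mathcal F_n$,*
$$\frac{\mathbf L(\hat h)}{A\log n}\to\frac12+\frac1{10\,\xi}\quad\text{in distribution},\qquad\xi\sim\mathrm{Unif}(0,1).$$

The probability in (c) depends on neither $H$ nor $c$. When the search breaks down, the loss is of order $\log n$ times the entire gain $A$ that shrinkage was meant to deliver.

The measures $\mu$ and $F$ have the same support. Applying part (a) along subsequences therefore gives the threshold.

**Corollary 1.** *Under Assumptions 1 and 2, let $h_n\to0$ and $\lambda_-=\min\operatorname{Supp}(F)$. Then $\mathbf R(\hat h)\to R^*$ if and only if*
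$$\liminf_{n\to\infty}\,pn^2h_n^2\log n\ge\frac{64}{A\lambda_-}.$$

**Example 1.** For $\Sigma=\mathrm I$ we have $R^*=0$, $A=c$ and $\lambda_-=(1-\sqrt c)^2$. The critical floor is $8/\{(1-\sqrt c)\,p\sqrt{n\log n}\}$. With this floor the risk tends to zero. With any smaller fixed positive multiple of it, the risk tends to a positive constant.

## 4 Coefficient matrix estimation

The tuned estimator of the coefficient matrix is $\bar B=Z(\mathrm I-D_{\hat h})Q^{1/2}$.

**Corollary 2.** *(a) If $2\le p\le n-2$ and $h_n=0$, then $\mathbb E\|\bar B-B\|_F^2=\infty$ for every fixed $B$.*

*(b) Under the Gaussian prior and the conditions of Theorem 3,*
$$\frac1{np}\mathbb E\|(\bar B-B)Q^{-1/2}\|_F^2\to1-\int\frac{dH(t)}t+R^*+\frac A2\int G\Big(\frac{A\tau x}{16}\Big)d\mu(x).$$

The corresponding risk of least squares is $1$. Hence the tuned estimator is asymptotically worse than least squares for all sufficiently small $\tau$.

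## 5 Discussion

For Gaussian data in the proportional regime with $c<1$, tuning by SURE is valid on a much wider range than the existing consistency theory covers, and that range has a sharp end. The floor $h_n=1/n$ needs no knowledge of $\Sigma$, and by Theorem 2 it costs $O(n^{-1/2})$ relative to the best bandwidth above it. The same bound holds for any finite grid above the floor. Our results are therefore compatible with good performance in simulations that use a moderate grid.

We have analyzed formula (1) without truncation. Clipping the eigenvalues of $D_{\hat h}$ after selection would make the risk finite, but would not change the probability of $\mathcal F_n$. We claim no rate of convergence in Theorem 3, and we do not treat non-Gaussian data or $p>n$.

## References

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 1864–1903.

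Bourgade, P. (2022). Extreme gaps between eigenvalues of Wigner matrices. *J. Eur. Math. Soc.* 24, 2823–2873.

Candès, E. J., Sing-Long, C. A. and Trzasko, J. D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.* 61, 4643–4657.

Chakraborty, A. and Xue, F. (2026). Empirical Bayes data integration for multi-response regression. arXiv:2602.13538.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366.

Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* 59, 335–347.

Efron, B. and Morris, C. (1976). Multivariate empirical Bayes and estimation of covariance matrices. *Ann. Statist.* 4, 22–32.

Erdős, L., Schlein, B. and Yau, H.-T. (2010). Wegner estimate and level repulsion for Wigner random matrices. *Int. Math. Res. Not.*, 436–479.

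Feng, R., Tian, G. and Wei, D. (2019). Small gaps of GOE. *Geom. Funct. Anal.* 29, 1794–1827.

Hall, P. and Marron, J. S. (1991). Local minima in cross-validation functions. *J. R. Statist. Soc. B* 53, 245–252.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22, 835–866.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 233–264.

Ledoit, O. and Wolf, M. (2022). Quadratic shrinkage for large covariance matrices. *Bernoulli* 28, 1519–1547.

Lucka, F. et al. (2018). Risk estimators for choosing regularization parameters in ill-posed problems: properties and limitations. *Inverse Probl. Imaging* 12, 1121–1155.

Maillard, A., Krzakala, F., Mézard, M. and Zdeborová, L. (2022). Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. *J. Stat. Mech.*, 083301.

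Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55, 331–339.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 295–309.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* 114, 697–712.

Yang, G., Wang, Z. and Yang, G. (2026). Smooth hard-thresholding for singular values with Stein's unbiased risk estimate. arXiv:2606.06632.

# SUPPLEMENTARY MATERIAL

## S.1 Preliminaries

Write $g_{jk}=\lambda_j-\lambda_k$ and $\partial_j=\partial/\partial\lambda_j$. The unordered eigenvalues have density (Muirhead, 1982, Theorem 3.2.18)
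$$q(\lambda)\propto\prod_{j<k}|g_{jk}|\prod_j\lambda_j^{(n-p-1)/2}\,J(\lambda),\qquad J(\lambda)=\int_{O(p)}e^{-\frac n2\operatorname{tr}(\Sigma^{-1}O\,\mathrm{diag}(\lambda)\,O^{\mathrm T})}dO .\tag{S.1}$$
Let $\bar d_j=\mathbb E(u_j^{\mathrm T}\Sigma^{-1}u_j\mid\lambda)$. Then $\partial_j\log J=-n\bar d_j/2$. The function $\log J$ is convex and symmetric, so the $\bar d_j$ are ordered oppositely to the $\lambda_j$. Under Assumption 2 they lie in $[1/b,1/a]$.

Put
$$X(h)=\frac1p\sum_j\frac{\{\psi_j(h)-\lambda_j\bar d_j\}^2}{\lambda_j},\qquad R_n^*=\frac1p\Big(\operatorname{tr}\Sigma^{-1}-\mathbb E\sum_j\lambda_j\bar d_j^{\,2}\Big).$$
Conditioning on $\lambda$ shows that
$$\mathbf R(h)=R_n^*+\mathbb EX(h)\tag{S.2}$$
for every bandwidth that is a function of $\lambda$. Since $|\psi_j(h)|\le1+1/h$, we also have
$$\max\{\mathbf L(h),X(h)\}\le2\|\Sigma^{-1}\|^2p^{-1}\operatorname{tr}S+2(1+1/h)^2p^{-1}\operatorname{tr}S^{-1}.\tag{S.3}$$

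For a vector field $v(\lambda)$, let $\delta v=\operatorname{div}v+v\cdot\nabla\log q$ and
$$\Delta(v)=\frac{2\,\delta v}{np}=\frac1p\sum_j\Big\{\frac2n\partial_jv_j+v_j\Big(\theta_j+\frac2n\sum_{l\ne j}\frac1{g_{jl}}\Big)\Big\},\qquad\theta_j=\frac{n-p-1}{n\lambda_j}-\bar d_j .\tag{S.4}$$
For a kernel $\kappa$, let $\Delta[\kappa]$ be (S.4) with $v_j=\frac2n\sum_{k\ne j}\kappa(\lambda_j,\lambda_k)$. Let $\Delta_h$ denote $\Delta[\kappa_h]$ for $\kappa_h(x,y)=f_h(1-y/x)$. By (2), the criterion $\widehat R(h)$ differs from
$$Y(h)=X(h)-2\Delta_h$$
by a term free of $h$. So $\hat h$ minimizes $Y$.

## S.2 Proof of Theorem 1

Finiteness of $\mathbf R(h)$ follows from (S.3), because $\mathbb E\operatorname{tr}S^{-1}<\infty$ when $n\ge p+2$. A Taylor expansion of (2) gives
$$\widehat R(h)-\widehat R(0)=-\frac{4h^2}{pn^2}\sum_{j\ne k}\frac{6-5r_{jk}}{\lambda_jr_{jk}^4}+O(h^4).$$
As $r_{jk}<1$, the minimum is not at zero.

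Now consider configurations with $\lambda_1\in[1,2]$, with $\lambda_2=\lambda_1(1+r)$ for small $r>0$, and with $\lambda_j\in[2j,2j+1]$ for $j\ge3$. All terms of (3), except the two $P$-terms of the pair $\{1,2\}$, are $O(1/r)$ uniformly in $h\in[0,\infty]$. Thus $r^2$ times the right side of (3) equals
$$\frac8{pn^2\lambda_1}P(1,h/r)+O(r).$$
The function $P(1,\cdot)$ has a unique minimizer on $[0,\infty]$. Hence $\hat h/r\to\sqrt{3/2}$, uniformly over these configurations, as $r\downarrow0$.

It follows that $|\psi_1(\hat h)|\ge c_1/r$ and $\mathbf L(\hat h)\ge c_2/r^2$ for small $r$. By (S.1), the density of these configurations is at least $c_3r$. Therefore $\mathbb P\{\mathbf L(\hat h)>x\}\ge c_4/x$ for large $x$. The $c_i$ are positive and depend on $n,p,\Sigma$. ∎

## S.3 Eigenvalue estimates

From now on Assumptions 1 and 2 hold, $n$ is large, and $\ell=\log n$. Constants $C$ do not depend on $n$ or on any bandwidth. Let
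$$K=[x_0,x_1]=[a(1-\sqrt c)^2/2,\;2b(1+\sqrt c)^2],$$
and let $N(I)$ be the number of eigenvalues in $I$. The first lemma uses the Schur complement argument of Erdős et al. (2010).

**Lemma S.1.** *For every interval $I\subset[x_0/2,\infty)$ and every $k\ge C(1+n|I|)$, we have $\mathbb P\{N(I)\ge k\}\le e^{-k}$.*

*Proof.* Let $I=[x-\eta,x+\eta]$, $z=x+\mathrm i\eta$ and $\Gamma=(ZZ^{\mathrm T}/n-z)^{-1}$. Then $N(I)\le2\eta\operatorname{Im}\operatorname{tr}\Gamma$.

Let $Z_i$ be the $i$th row of $Z$, and let $(\mu_t,e_t)$ be the eigenpairs of $S-Z_iZ_i^{\mathrm T}/n$. Let $\nu_i$ count the $\mu_t$ in $I$. By interlacing, $|\nu_i-N(I)|\le1$. The Schur complement formula gives
$$\frac1{|\Gamma_{ii}|}\ge\frac1n\sum_t\frac{\eta\,\mu_t(e_t^{\mathrm T}Z_i)^2}{|\mu_t-z|^2}\ge\frac{Q_i}{Cn\eta},$$
where $Q_i$ is $\chi^2_{\nu_i}$ given the other rows. Here we used $\Sigma\succeq a\mathrm I$. So whenever $N(I)\ge2$,
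$$N(I)^2\le C(n\eta)^2\,\frac1n\sum_i\frac{\nu_i}{Q_i}.$$

For $\nu\ge4$ and a large absolute constant $L$,
$$\mathbb E[\nu/\chi^2_\nu;\ \nu/\chi_\nu^2>L]=\frac\nu{\nu-2}\mathbb P(\chi^2_{\nu-2}<\nu/L)\le e^{-\nu}.$$
If $N(I)\ge k\ge C(1+n\eta)$ with $C$ large, then the average of the $\nu_i/Q_i$ is at least $2L$. Consequently
$$\frac1n\sum_i\frac{\nu_i}{Q_i}\mathbf 1\{\nu_i/Q_i>L,\ \nu_i\ge k-1\}\ge L .$$
Markov's inequality finishes the proof. ∎

Let $\mathcal G$ be the event that all eigenvalues lie in $K$ and that $N(I)\le C(n|I|+\ell^2)$ for all intervals $I$. The extreme singular values of a standard Gaussian $n\times p$ matrix lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Combining this with Lemma S.1 on a grid of mesh $\ell^2/n$ gives $\mathbb P(\mathcal G^c)=O(n^{-D})$ for every $D$.

Write $\mathbb E_{\mathcal G}$ for expectation restricted to $\mathcal G$. By (S.3) and Cauchy–Schwarz, $\mathcal G^c$ contributes $O(n^{-D})$ to the risk of any bandwidth that is at least $n^{-2}$.

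**Lemma S.2.** *For each $m$, the correlation function $\rho_m(x)=\frac{p!}{(p-m)!}\int q(x,y)\,dy$ satisfies*
$$\rho_m(x)\le C_mn^m\prod_{i<j}\min(1,n|x_i-x_j|),\qquad x\in K^m .$$

*Proof.* Fix $x=(x_1,\dots,x_m)\in K^m$ and the remaining eigenvalues $y$. Put
$$M=1+\max_i\sum_k\{1+n^2(x_i-y_k)^2\}^{-1}.$$
For each $i$, factor $\prod_k(t-y_k)$ into a near polynomial, with roots within $2/n$ of $x_i$, and a far polynomial. The near polynomial has degree at most $5M$.

Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, the logarithm of the modulus of the far polynomial changes between $x_i$ and $t$ by at least a linear term in $t-x_i$ minus $Cn^2M(t-x_i)^2$, provided $|t-x_i|\le1/n$. Take the interval of length $1/(nM)$ with endpoint $x_i$ on the side where the linear term is nonnegative. On it the far modulus is at least $1/C$ times its value at $x_i$.

By the Markov brothers' inequality, this interval contains a subinterval $J_i$ of length $1/(CnM^3)$ on which the near modulus is at least half its value at $x_i$.

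On at least half of the volume of $\prod_iJ_i$, all coordinates $x_i'$ are separated by $1/(C_mnM^3)$. Since $|x_i'-x_i|\le1/n$, these points satisfy
$$\frac{|x_i-x_j|}{|x_i'-x_j'|}\le C_mM^3\min(1,n|x_i-x_j|).$$
The remaining factors of (S.1) have logarithmic derivatives $O(n)$ in these coordinates. We conclude that
$$q(x,y)\le C_mn^m\prod_{i<j}\min(1,n|x_i-x_j|)\int_{\|x'-x\|_\infty\le1/n}M^{C_m}q(x',y)\,dx' .$$

Integrate over $y$ and multiply by $p!/(p-m)!$. The resulting integral is at most $\mathbb E\{\widetilde M^{C_m}(2\widetilde M)^m\}$, where $\widetilde M$ is $M$ computed from all $p$ eigenvalues. Eigenvalues below $3x_0/4$ contribute $O(1/n)$ to $\widetilde M$. For the others, apply Lemma S.1 to cells of length $1/n$ with the summable weights $(1+i^2)^{-1}$. This bounds every moment of $\widetilde M$. ∎

Say that a smooth kernel has *scale $s$* if, on $[x_0/2,2x_1]^2$,
$$|\kappa(x,y)|\le\frac{C|x-y|}{(|x-y|+s)^2},\qquad|\nabla\kappa(x,y)|\le\frac C{(|x-y|+s)^2}.$$
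The next lemma is a second-order Stein inequality (compare Bellec and Zhang, 2021), applied to the eigenvalue density.

**Lemma S.3.** *If $\kappa$ has scale $s\in[n^{-2},1]$, then $\mathbb E_{\mathcal G}\Delta[\kappa]=O(n^{-10})$ and*
$$\mathbb E_{\mathcal G}\Delta[\kappa]^2\le C\{n^{-3}s^{-2}+n^{-2}s^{-1}\}.$$
*If $v_j=\chi(\lambda_j)$ for a fixed smooth $\chi$, then $\mathbb E_{\mathcal G}\Delta(v)^2\le Cn^{-2}$.*

*Proof.* First let $v$ be smooth, permutation equivariant and compactly supported in $(0,\infty)^p$. Then $\delta v$ is smooth. Also $\mathbb E\,\delta v=0$, because $qv$ is Lipschitz with compact support. Apply this identity to the fields $v\,\delta v$ and $(v\cdot\nabla)v$ to get
$$\mathbb E(\delta v)^2=\mathbb E\big[\operatorname{tr}\{(\nabla v)^2\}-v^{\mathrm T}(\nabla^2\log q)v\big].$$
Convexity of $\log J$ now yields
$$\mathbb E(\delta v)^2\le\mathbb E\Big[\|\nabla v\|_F^2+\sum_{j<k}\Big(\frac{v_j-v_k}{g_{jk}}\Big)^2+n\sum_j\frac{v_j^2}{\lambda_j^2}\Big].\tag{S.5}$$

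Multiply the fields in the statement by a smooth symmetric cutoff that equals one on $K^p$ and is supported in $[x_0/2,2x_1]^p$. All quantities are then polynomially bounded in $n$, so $\mathcal G^c$ is negligible. This proves the claim about the mean. For $v_j=\chi(\lambda_j)$, the bracket in (S.5) is $O(n^2)$, which proves the last claim.

For a kernel, put $\omega(g)=(|g|+s)^{-1}$ and $\omega_{jk}=\omega(g_{jk})$. We have
$$|\kappa(x,z)-\kappa(y,z)|\le C|x-y|\,\omega(x-z)\,\omega(y-z).$$
This follows from the gradient bound when $x$ and $y$ lie on the same side of $z$, and from the bound on $\kappa$ otherwise. On $\mathcal G$, the bracket in (S.5) is therefore at most a constant times
$$\frac1{n^2}\sum_j\Big(\sum_{k\ne j}\omega_{jk}^2\Big)^2+\frac1{n^2}\sum_{j\ne k}\Big(\sum_{l\ne j,k}\omega_{jl}\omega_{kl}\Big)^2+\frac1n\sum_j\Big(\sum_{k\ne j}\omega_{jk}\Big)^2 .$$
Expand the squares and apply Lemma S.2. The three expectations are respectively
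$$O\Big(n\!\int|g|\,\omega^4+n\|\omega\|_2^4\Big),\qquad O\big(n\|\omega\|_2^4+n^2\|\omega*\omega\|_2^2\big),\qquad O\big(n/s+n^2\log^2(2/s)\big).$$
Here $\int|g|\omega^4$ and $\|\omega\|_2^4$ are $O(s^{-2})$. Young's inequality gives $\|\omega*\omega\|_2^2\le\|\omega\|_{4/3}^4=O(1/s)$. The total is $O(n/s^2+n^2/s)$, as required. ∎

## S.4 Proof of Theorem 2

For $h\le1$ the kernel $h\,\partial\kappa_h/\partial h$ has scale $h$. For $h\ge1$, $h^2$ times this kernel has scale $1$. Since $\Delta_\infty=0$,
$$\sup_{h\ge s}|\Delta_h|\le\int_s^\infty\big|\Delta[h\,\partial\kappa_h/\partial h]\big|\,\frac{dh}h .$$
Lemma S.3 and Minkowski's inequality give, for $s\in[n^{-2},1]$,
$$\Big(\mathbb E_{\mathcal G}\sup_{h\ge s}\Delta_h^2\Big)^{1/2}\le C\{n^{-3/2}s^{-1}+n^{-1}s^{-1/2}\}.\tag{S.6}$$
For each $h\ge h_n$, the inequality $Y(\hat h)\le Y(h)$ implies $X(\hat h)\le X(h)+4\sup_{h'\ge h_n}|\Delta_{h'}|$. Take expectations and use (S.2) and (S.6). ∎

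## S.5 Auxiliary results for Theorem 3

Write $\zeta_n\rightsquigarrow\zeta$ if $\mathbb P(|\zeta_n-\zeta|>\epsilon,\ \mathcal G)=O(1/n)$ for every $\epsilon>0$. Let $T(x)=-\operatorname{Re}m_F(x)$ for real $x$, and put
$$\phi(x)=(1-c)/x+2c\,T(x).$$
This is the reciprocal of the oracle rule of Chakraborty and Xue.

Square brackets denote divided differences. For $\chi\in C^2$,
$$\iint\chi[x,y]\,dF\,dF=2\int\chi T\rho,\qquad\iiint\chi[x,y,z]\,dF\,dF\,dF=\int\chi\,(3T^2\rho-\pi^2\rho^3).\tag{S.7}$$
Indeed, for polynomial $\chi$ the left sides equal $(2\pi\mathrm i)^{-1}\oint\chi\,(-m_F)^k$ with $k=2,3$. Collapse the contour onto the real line, where the upper boundary value of $-m_F$ is $T-\mathrm i\pi\rho$. General $\chi$ follow by approximation.

Part (a) of the next lemma is a form of the limit theorem of Ledoit and Péché (2011), with the probability bound that we need.

**Lemma S.4.** *(a) For continuous $\zeta$ on $K^m$, the average of $\zeta(\lambda_{j_1},\dots,\lambda_{j_m})$ over distinct indices satisfies $\rightsquigarrow\int\zeta\,dF^m$. With the extra factor $\theta_{j_1}$, it satisfies $\rightsquigarrow-2c\int T(x_1)\,\zeta\,dF^m$.*

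*(b) $R_n^*\to R^*$ and $\lim_{s\downarrow0}\limsup_n\mathbb EX(s)=0$.*

*Proof.* (a) For smooth compactly supported $\chi$, replacing one row of $Z$ changes $p^{-1}\sum_j\chi(\lambda_j)$ by $O(1/n)$, by interlacing. Its variance is thus $O(1/n)$, and it satisfies $\rightsquigarrow\int\chi\,dF$. Approximating $\zeta$ uniformly by sums of products gives the first claim.

Taking $v_j=\chi(\lambda_j)$ in (S.4) gives
$$\frac1p\sum_j\chi(\lambda_j)\theta_j=\Delta(v)-\frac1{pn}\sum_{j\ne k}\chi[\lambda_j,\lambda_k]+O(1/n).$$
By Lemma S.3 and (S.7), this satisfies $\rightsquigarrow-2c\int\chi T\,dF$. The same approximation gives the second claim.

(b) Divide $K$ into $k$ equal intervals. By (a), the average of the $\bar d_j$ over each interval of positive $F$-mass converges in probability to the $F$-average of $\phi$ there. The $\bar d_j$ are monotone and bounded, and $\rho$ is bounded. So the mean squared deviation of the $\bar d_j$ from these averages is at most $C/k+o_P(1)$. Letting $k\to\infty$, we obtain $p^{-1}\sum_j\{\bar d_j-\phi(\lambda_j)\}^2\to0$ in probability.

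For fixed $s>0$, uniformly in $j$,
$$\psi_j(s)/\lambda_j=(1-c)/\lambda_j-2c\operatorname{Re}m_F(\lambda_j+\mathrm is\lambda_j)+o_P(1).$$
Continuity of $m_F$ and bounded convergence on $\mathcal G$ give the claim about $X(s)$. They also give $R_n^*\to\int t^{-1}dH-\int x\phi^2dF$.

Use (S.7) with $\chi=1$ in the first identity and $\chi(x)=x$ in the second. This shows $\int x\phi^2dF=(1-c)^2\int x^{-1}dF+A$. Finally, $\mathbb ES^{-1}=n\Sigma^{-1}/(n-p-1)$ gives $(1-c)\int x^{-1}dF=\int t^{-1}dH$. So the limit is $R^*$. ∎

We next isolate the contribution of pairs. Let $e_h(g)=|g|^{-1}\min(1,h^2/g^2)$ and
$$\mathcal E_h=\frac1{n^3}\sum_{j\ne k}e_h(g_{jk})\Big(n+\sum_{l\ne j,k}\frac1{|g_{jl}|}\Big).$$
Lemma S.2 gives
$$\mathbb E_{\mathcal G}\mathcal E_h\le Cn\int|g|\,e_h(g)\,dg\,\Big\{1+\int_0^{x_1}\frac{\min(1,ng)}g\,dg\Big\}\le Cnh\ell .\tag{S.8}$$

For $0\le h\le h'$, both $|f_h-f_{h'}|$ and $|r(f_h'-f_{h'}')|$ are at most $Ce_{h'}(r)$. Also $|f_h(r)|\le1/|r|$, and $|r_{jk}|\asymp|g_{jk}|$ on $\mathcal G$. Put $P_0(r,h)=f_h(r)^2$. From (3) and the definition of $X$ we obtain, on $\mathcal G$,
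$$\begin{aligned}Y(h)-Y(h')&=\frac4{pn^2}\sum_{j\ne k}\frac{P(r_{jk},h)-P(r_{jk},h')}{\lambda_j}+O(\mathcal E_{h'}),\\X(h)-X(h')&=\frac4{pn^2}\sum_{j\ne k}\frac{P_0(r_{jk},h)-P_0(r_{jk},h')}{\lambda_j}+O(\mathcal E_{h'}).\end{aligned}\tag{S.9}$$

The following lemma identifies the intensity of small gaps.

**Lemma S.5.** *Let $u$ be smooth and even with $|u(t)|\le C(1+t^2)^{-2}$, and let $\chi_0$ be smooth. Put $\chi(x)=x^2\chi_0(x)\int_0^\infty tu(t)\,dt$ and*
$$\mathcal U_h=\frac4{pn^2h^2}\sum_{j\ne k}\chi_0(\lambda_j)\,u(r_{jk}/h).$$
*There are kernels $\tilde\kappa_h$ of scale $h$, and random variables $\varepsilon_n\rightsquigarrow0$ that are uniformly bounded on $\mathcal G$, such that on $\mathcal G$, for all $h\in[n^{-7/4},n^{-1}]$,*
$$\Big|\,\mathcal U_h-\frac{4\pi^2c^2}3\int\chi\rho^3-\Delta[\tilde\kappa_h]\Big|\le C\mathcal E_h+\varepsilon_n .$$

*Proof.* Take $\tilde\kappa_h(x,y)=\Phi(x-y,x)$, where
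$$\Phi(g,x)=\frac{x^2\chi_0(x)}g\int_0^{g/(hx)}tu(t)\,dt .$$
Direct calculation gives
$$\partial_g\Phi+\frac\Phi g=\frac{\chi_0(x)}{h^2}u\Big(\frac g{hx}\Big),\qquad|\Phi|+|\partial_x\Phi|\le\frac{C|g|}{(|g|+h)^2},\qquad\Big|\Phi-\frac{\chi(x)}g\Big|\le Ce_h(g).$$
In particular, the kernel has scale $h$. Write $\Phi_{jk}=\Phi(g_{jk},\lambda_j)$ and $\chi_j=\chi(\lambda_j)$. By (S.4),
$$\Delta[\tilde\kappa_h]=\mathcal U_h+\frac4{pn^2}\sum_{j\ne k}(\partial_x\Phi)_{jk}+\frac4{pn^2}\sum_{j,k,l\text{ distinct}}\frac{\Phi_{jk}}{g_{jl}}+\frac2{pn}\sum_{j\ne k}\theta_j\Phi_{jk}.$$
We evaluate the three sums in turn.

The first is $O\{\ell/n+\ell^2/(n^2h)\}=o(1)$ on $\mathcal G$.

In the second, replace $\Phi_{jk}$ by $\chi_j/g_{jk}$, at a cost $O(\mathcal E_h)$. Symmetrization turns the result into
$$\frac4{3pn^2}\sum_{j,k,l\text{ distinct}}\chi[\lambda_j,\lambda_k,\lambda_l]\;\rightsquigarrow\;\frac{4c^2}3\int\chi\,(3T^2\rho-\pi^2\rho^3),$$
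by Lemma S.4 and (S.7).

In the third, replace $\Phi_{jk}$ by $\chi_jf_h(g_{jk})$, again at a cost $O(\mathcal E_h)$. Now replace $f_h$ by $f_s$ for a fixed $s\in(0,1]$. Because these functions are odd, the further change is
$$\frac1{pn}\sum_{j\ne k}(\chi_j\theta_j-\chi_k\theta_k)(f_h-f_s)(g_{jk}).$$
Order the eigenvalues. The sequence $\chi_j\theta_j$ has bounded total variation, since $\bar d_j$ is monotone. Write each difference as a sum of consecutive increments. On $\mathcal G$, any one increment is straddled by at most $C(nt+\ell^2)^2$ pairs with gap at most $t$. Summing over $t=h,2h,4h,\dots$ bounds the change by
$$\frac C{n^2}\sum_t\frac{(nt+\ell^2)^2}t\min(1,s^2/t^2)\le Cs+\frac{C\ell^4}{n^2h}.$$
By Lemma S.4, the sum with $f_s$ satisfies $\rightsquigarrow4c^2\int\chi(x)T(x)\operatorname{Re}m_F(x+\mathrm is)\,dF(x)$. This limit tends to $-4c^2\int\chi T^2\rho$ as $s\downarrow0$.

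The terms containing $T^2$ cancel. All errors other than $O(\mathcal E_h)$ are uniform in $h$, and taking $s=1$ shows that they are bounded on $\mathcal G$. ∎

Set $h_-=\ell n^{-3/2}$, so that $\mathcal F_n=\{\hat h<h_-\}$. We now compute the excess loss at this bandwidth.

**Lemma S.6.** *On $\mathcal G$,*
$$|X(h_-)-A\ell/2|\le C(\varepsilon_n\ell+\log\ell+V+V'),$$
*where $\varepsilon_n$ is as in Lemma S.5, and $V,V'\ge0$ satisfy $\mathbb E_{\mathcal G}V^2\le C\log^4\ell$ and $\mathbb E_{\mathcal G}V'\le C/\ell$.*

*Proof.* Put $h_+=1/(n\ell^2)$ and $\eta=\ell^2/n$. Take $u(t)=4t^2/(1+t^2)^3$ and $\chi_0(x)=1/x$ in Lemma S.5. Then $-h\,\partial P_0/\partial h=h^{-2}u(r/h)$ and $\chi(x)=x$. By (S.9),
$$X(h_-)-X(h_+)=\int_{h_-}^{h_+}\mathcal U_h\frac{dh}h+O(\mathcal E_{h_+})=A\log\frac{h_+}{h_-}+O(\varepsilon_n\ell+V'),$$
where
$$V'=\mathcal E_{h_+}+\int_{h_-}^{h_+}\big(|\Delta[\tilde\kappa_h]|+\mathcal E_h\big)\frac{dh}h .$$
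Lemma S.3 and (S.8) give $\mathbb E_{\mathcal G}V'\le C/\ell$. Also $\log(h_+/h_-)=\ell/2-3\log\ell$. It remains to bound $X(h_+)$.

Let $m_n(z)=p^{-1}\sum_j(\lambda_j-z)^{-1}$. On $\mathcal G$ we have $\operatorname{Im}m_n(z)\le C$ and $|m_n'(z)|\le C/\eta$ whenever $\operatorname{Im}z\ge\min(1,x_0)\eta$. By the $L^2$ isometry of the Hilbert transform,
$$\int|m_n(x+\mathrm i\eta)|^2dx=2\int\{\operatorname{Im}m_n(x+\mathrm i\eta)\}^2dx\le C .$$
For $|x-\lambda_j|\le\eta$ we have $|m_n(\lambda_j+\mathrm i\eta\lambda_j)|\le|m_n(x+\mathrm i\eta)|+C$. Each $x$ is within $\eta$ of at most $Cn\eta$ eigenvalues. Averaging over $x$ gives $p^{-1}\sum_j|m_n(\lambda_j+\mathrm i\eta\lambda_j)|^2\le C$, and therefore $X(\eta)\le C$.

Comparing $\psi_j(h_+)$ with $\psi_j(\eta)$ now yields $X(h_+)\le C+CV$, where
$$V=\frac1{n^3}\sum_j\Big\{\sum_{k\ne j}e(g_{jk})\Big\}^2,\qquad e(g)=\frac{\min(1,\eta^2/g^2)}{|g|+h_+}.$$
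On $\mathcal G$, each inner sum is at most $Cn\ell^4$. Expand $V$ as a sum over pairs and triples of indices. The terms that involve any one index total at most $C\ell^8/n$. Hence the products in $V^2$ with overlapping index sets total $O(\ell^{16}/n)$. By Lemma S.2, the products with disjoint index sets have expectation at most
$$C\Big[\frac1n\int\min(1,n|g|)\,e^2+\Big\{\int\min(1,n|g|)\,e\Big\}^2\Big]^2\le C\log^4\ell .\qquad∎$$

## S.6 Proof of Theorem 3

**Step 1: outside the breakdown event.** On $\mathcal F_n^c$, for each fixed $s>0$ and large $n$,
$$X(\hat h)\le X(s)+4\sup_{h\ge h_-}|\Delta_h| .$$
By (S.6) and Lemma S.4,
$$\mathbb E[X(\hat h);\mathcal F_n^c]\to0 .\tag{S.10}$$

**Step 2: reduction to one pair.** Call a pair *close* if $|g_{jk}|\le g_0=n^{-3/2}\ell^{-3/8}$. Put
$$M_1=\frac1{n^3}\sum_{|g_{jk}|>g_0}\frac{\min(1,h_-^2/g_{jk}^2)}{g_{jk}^2}.$$
In $\mathbb E_{\mathcal G}M_1^2$, Lemma S.2 bounds the contributions of identical pairs, pairs sharing one index, and disjoint pairs by $C\ell^{3/4}$, $Cn^{-1}\log^2\ell$ and $C\log^2\ell$ respectively. Thus $\mathbb E_{\mathcal G}M_1^2\le C\ell^{3/4}$.

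By the same lemma, the number $N_0$ of close pairs satisfies $\mathbb E_{\mathcal G}N_0(N_0-1)\le C\ell^{-3/2}$. Also, a gap below $n^{-2}$ has probability $O(1/n)$.

Fix a small $\epsilon>0$. Let $\mathcal A$ be the part of $\mathcal G$ on which
$$|X(h_-)-A\ell/2|\le\epsilon\ell,\qquad M_1\le\epsilon\ell,\qquad\sup_{h\ge h_-}|\Delta_h|\le1,\qquad\mathcal E_{h_-}\le1,\qquad N_0\le1,$$
and all gaps exceed $n^{-2}$. The bounds just given, together with Lemma S.6, (S.6) and (S.8), show that
$$\mathbb P(\mathcal A^c)\le C_\epsilon\,\ell^{-5/4}.\tag{S.11}$$

On $\mathcal A$ we have $Y\ge-2$ on $[h_-,\infty]$, while $Y(\infty)=X(\infty)\le C$. So the minimum of $Y$ over $[h_-,\infty]$ is $O(1)$.

If there is a close pair $\lambda_k<\lambda_j$, put $x=\lambda_j$, $r=r_{jk}$ and
$$(w,\;y,\;z_n)=\frac{Ax}{16}\,pn^2\ell\,(r^2,\;h^2,\;h_n^2).$$
Apply (S.9) with $h'=h_-$. The pairs that are not close contribute $O(M_1)$. The close pair's terms at $h'$ are $O(\ell^{-2})$. Its two ordered terms at $h$ differ by $O(n^{-3}/r)=O(1/n)$. Hence on $\mathcal A$, uniformly in $0\le h\le h_-$,
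$$\frac{2Y(h)}{A\ell}=1-\frac{4y-w}{(w+y)^2}+O(\epsilon),\qquad\frac{2X(h)}{A\ell}=1+\frac w{(w+y)^2}+O(\epsilon).\tag{S.12}$$
The fractions are absent if there is no close pair.

**Step 3: the law of the close pair.** Apply Lemma S.5 with $h^2=1/(pn^2\ell)$ and compactly supported $u$, and take expectations. Lemma S.3 and (S.8) give
$$4\ell\;\mathbb E_{\mathcal G}\sum_{j\ne k}\chi_0(\lambda_j)u(r_{jk}/h)\to\frac{2\pi^2c^2}3\int x^2\chi_0\rho^3\,dx\int_0^\infty u(\sqrt t)\,dt .$$
Each unordered pair is counted twice, with asymptotically equal values of $(x,t)$, and $w=Axt/16$. So $\ell$ times the expected counting measure of the points $(x,w)$ converges vaguely on $K\times[0,\infty)$ to $d\mu(x)\,dw$.

Pairs with bounded $w$ are close for large $n$. Moreover,
$$\mathbb E_{\mathcal G}[N_0;\mathcal A^c]\le\mathbb P(\mathcal A^c)+\mathbb E_{\mathcal G}N_0(N_0-1)=o(1/\ell).$$
Therefore, for every bounded, compactly supported and $(\mu\otimes dw)$-almost everywhere continuous $\zeta$,
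$$\ell\;\mathbb E[\zeta(x,w);\ \mathcal A,\ N_0=1]\to\iint\zeta\,d\mu\,dw .\tag{S.13}$$

**Step 4: the selected bandwidth.** Let
$$\gamma(w,z)=\max_{y\ge z}\frac{4y-w}{(w+y)^2}.$$
For $w>0$ the unique maximizer is $y=\max(z,3w/2)$. The function $\gamma$ is strictly decreasing in $w$ and is at most $\min\{4/(5w),4/z\}$. Solving $\gamma=1$ shows that $\gamma(w,z)>1$ exactly when $w<W(z)$.

If $\tau=\infty$, then $z_n\to\infty$ uniformly in $x\in K$. By (S.12), $\mathcal F_n\cap\mathcal A$ is then empty for large $n$.

Suppose $\tau<\infty$, so that $z_n\to z=A\tau x/16$ uniformly. By (S.12), on $\mathcal A$ the event $\mathcal F_n$ occurs if $\gamma(w,z_n)>1+C\epsilon$. It does not occur if $\gamma(w,z_n)<1-C\epsilon$, or if there is no close pair. In particular, it requires $w\le1$. Use (S.11) and (S.13), and let $\epsilon\downarrow0$. This proves the probability limit in (b). Since $\mathbb P(\mathcal F_n)\to0$, the other claim in (b) follows from (S.10) and Lemma S.4 by conditioning on $\lambda$.

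On $\mathcal F_n\cap\mathcal A$, the selected value of $y$ maximizes $(4y-w)/(w+y)^2$ over $y\ge z_n$ to within $O(\epsilon)$. Fix $w_0>0$. Uniformly over $w_0\le w\le1$ and $x\in K$, it follows that
$$\frac{2X(\hat h)}{A\ell}-1-\frac w{\{w+\max(z,3w/2)\}^2}\to0\tag{S.14}$$
as $n\to\infty$ and then $\epsilon\downarrow0$. By (S.13), the strip $w<w_0$ has probability $\{w_0+o(1)\}/\ell$.

When $\tau=0$, conditionally on $\mathcal F_n$ the variable $w$ is thus asymptotically uniform on $(0,4/5)$. The limit of $X(\hat h)/(A\ell)$ is then $\frac12+\frac2{25w}$. On $\mathcal G$, the triangle inequality for the norm $M\mapsto\{p^{-1}\operatorname{tr}(MSM^{\mathrm T})\}^{1/2}$ gives $|\mathbf L(h)^{1/2}-X(h)^{1/2}|\le C$. This proves (c).

**Step 5: the risk.** If $\tau=0$, then (S.13) and (S.14) give
$$\liminf_n\mathbb EX(\hat h)\ge\frac A2\int_{w_0}^{4/5}\Big(1+\frac4{25w}\Big)dw .$$
The right side tends to infinity as $w_0\downarrow0$, which proves (a) in this case.

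Now let $\tau\in(0,\infty]$. Then $h_n\ge n^{-2}$ for large $n$, so $\mathcal G^c$ is negligible. On $\mathcal F_n\cap\mathcal A$, (S.12) gives $X(\hat h)\le C(1+1/z_n)\ell$, so the strip $w<w_0$ contributes $O(w_0)$. By (S.13) and (S.14), as $n\to\infty$, then $\epsilon\downarrow0$, and then $w_0\downarrow0$,
$$\mathbb E[X(\hat h);\mathcal F_n\cap\mathcal A]\to\frac A2\int G(A\tau x/16)\,d\mu(x).$$

It remains to control $(\mathcal F_n\cap\mathcal G)\setminus\mathcal A$. There, (S.9) gives
$$X(\hat h)\le X(h_-)+C(\mathcal E_{h_-}+M_1+M_0),\qquad M_0=\frac1{n^3}\sum_{\text{close pairs}}\frac{g_{jk}^2}{(g_{jk}^2+h_n^2)^2}.$$
The calculation used for $M_1$ gives $\mathbb E_{\mathcal G}M_0^2\le C\{(n^3h_n^2)^{-1}+\log^2\ell\}\le C\ell$. By Lemma S.6, $X(h_-)\le C(\ell+V+V')$. Therefore (S.8), (S.11) and Cauchy–Schwarz bound the contribution of this event by
$$C_\epsilon\{\ell\cdot\ell^{-5/4}+\ell^{1/2}\cdot\ell^{-5/8}+\ell^{-1}+n^{-1/2}\ell^2\}\to0 .$$
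Together with (S.2), (S.10) and Lemma S.4, this proves (a). ∎

## S.7 Proof of Corollary 2

(a) For fixed $B$, the density of $Z$ is bounded below on each compact set by a positive multiple of the standard Gaussian density. Consider the configurations of Section S.2. They lie in a compact set, have density at least a constant times $r$, and satisfy $\|ZD_{\hat h}\|_F^2=n\sum_j\psi_j(\hat h)^2/\lambda_j\ge c_1/r^2$. Hence $\mathbb E\|\bar B-B\|_F^2=\infty$.

(b) Given $Z$, the rows of $BQ^{-1/2}$ have covariance $\mathrm I-\Sigma^{-1}$, and the matrix has mean $Z(\mathrm I-\Sigma^{-1})$. Therefore
$$\mathbb E\|(\bar B-B)Q^{-1/2}\|_F^2=n\operatorname{tr}(\mathrm I-\Sigma^{-1})+np\,\mathbf R(\hat h).$$
Theorem 3(a) completes the proof. ∎
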